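# Sharp detectability and recovery below the Kesten–Stigum bound in scale-free networks

Claude

*Autonomous unpublished manuscript*

This article determines the weakest community structure that can be recovered among the high-degree nodes of a sparse scale-free network. The model is a degree-corrected stochastic block model with $K$ symmetric assortative classes, logistic edge probabilities and power-law weights of exponent $\tau\in(2,3)$. For a class contrast $\sqrt\lambda\,n^{-(3-\tau)/4}$, we prove that the nodes of degree at least of order $\sqrt n$ can be classified better than chance when $\lambda$ exceeds a variational constant, and not when it is smaller. We then give a polynomial-time algorithm, which knows $K,\tau,\lambda$ but not the weights, and which succeeds above a second variational constant. For $K\le4$, both constants equal the Kesten–Stigum value, which we compute in closed form. For large $K$, their ratios to that value are of order $\log K/K$ and $\sqrt{\log K/K}$. In this model, the high-degree nodes can therefore be classified efficiently below the Kesten–Stigum bound with a fixed number of classes.

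## I. INTRODUCTION

Many real networks have a bounded average degree and a power-law degree distribution with exponent $\tau$ between 2 and 3. The standard model for communities under such heterogeneity is the degree-corrected stochastic block model (DCSBM) [1]. Two questions are central: how weak can the communities be before they become undetectable, and how close to this limit can an efficient algorithm get?

The existing sharp answers fall into two groups. For sparse graphs with two classes and sufficiently light-tailed weights, the detectability threshold is the Kesten–Stigum (KS) bound [2]. That bound involves the second moment of the weights and degenerates when $\tau<3$ (see also [3]). For dense graphs with bounded weights, Tiomoko Ali and Couillet [4] found the phase transitions of a family of normalized modularity matrices. Later work on inhomogeneous spiked matrices gave the information-theoretic limits and an optimal spectral method [5], [6]. The conclusion of [4] asks for a common treatment of the sparse and dense settings.

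In both settings, the KS bound is conjectured to be the limit of efficient algorithms when the number $K$ of classes is fixed [5], [7], and there is low-degree evidence for this [8]. It can be crossed when $K\gg\sqrt n$ [9].

Scale-free networks need both points of view. Such a network is sparse, but its $N=n^{(3-\tau)/2}$ largest nodes form a dense *core*. At a contrast of order $N^{-1/2}$, typical nodes cannot be classified, while the core is in the critical regime of [4]. Moreover, a pair of nodes is most informative when its edge probability is far from both 0 and 1. This pairs the node of rank $i$ with nodes of rank about $N^2/i$, so that of order $\log n$ degree scales matter at once.

Our first main result is the exact threshold for classifying the core, for every $K$, in the symmetric logistic model of Section II-A. Our second result uses the chain of scales algorithmically. The labels of $O(\log n)$ of the largest nodes can be guessed, and we show that they start a decoding wave which travels down the degree sequence to the core. This algorithm has the optimal threshold for $K\le4$, and it succeeds far below the KS bound for large fixed $K$. The conjectures above concern bounded heterogeneity and are not contradicted. Our result shows that they do not extend to the core of a scale-free network.

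The closest earlier work is that of Bhamidi, Dhara and van der Hofstad [10] on percolation in scale-free graphs. They identified the scale $N$ and two mechanisms, one inside the core and one through two-step paths between hubs, and proved that the two critical values coincide. Our two constants are the analogues for inference, and they separate for large $K$. Recovery of hubs in a different model, preferential attachment, is studied in [11]. Decoding waves come from spatial coupling [12], [13], where the coupling and the seed are designed. Here the degree distribution supplies the coupling and makes the seed cheap. Our recursion is a cavity iteration in the spirit of [14]. The proof of Theorem 1 uses results of [15] and [16], stated below.

*Notations:* The dot is the entrywise inner product and $|\cdot|$ the associated norm. On $L^2(0,\infty)$ we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$; the latter also denotes operator norms. The set $[x]$ is $\{1,\dots,\lfloor x\rfloor\}$. Positive constants $c,C$ do not depend on $n$ and may change from line to line, and $\asymp$ means equality up to such constants. "Whp" means with probability tending to one.

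## II. MAIN RESULTS

### A. Model and assumptions

Fix $K\ge2$, $\tau\in(2,3)$ and $\lambda>0$, and put
$$\beta=\frac1{\tau-1}\in\left(\tfrac12,1\right),\qquad N=n^{(3-\tau)/2},\qquad \epsilon=\sqrt{\lambda/N}.$$
The classes are represented by vectors $e_1,\dots,e_K\in\mathbb R^{K-1}$ with $e_a\cdot e_b=K1_{a=b}-1$. Node $i$ has a label $\sigma_i$ and a weight $w_i$. We write
$$q_i=w_i/\sqrt n,\qquad u_{ij}=q_iq_j,\qquad s_{ij}=\sigma_i\cdot\sigma_j.$$

**Assumption 1.**

1. The labels are independent and uniform on $\{e_1,\dots,e_K\}$.
2. The weights $w_1\ge\dots\ge w_n$ satisfy $w_i\asymp(n/i)^\beta$, and $w_i(i/n)^\beta\to1$ whenever $i\to\infty$ and $i/n\to0$.
3. Given the labels, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with parameters
$$P_{ij}=\frac{u_{ij}(1+\epsilon s_{ij})}{1+u_{ij}(1+\epsilon s_{ij})}.$$

For small $u_{ij}$ this is the usual DCSBM. The denominator, that of the generalized random graph [17], keeps probabilities below one. Independent weights on $[1,\infty)$ with tail $\sim t^{1-\tau}$ are covered: if their order statistics are built from partial sums of exponential variables, item 2 holds almost surely.

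Node $i$ has expected degree of order $w_i$, and $q_i\asymp(N/i)^\beta$. The nodes of rank $O(N)$ are thus those of degree at least of order $\sqrt n$.

An estimator is *blind* if it uses only the graph and $(K,\tau,\lambda)$, and neither the weights nor the numbering of the nodes. Its overlap on a set $U$ is
$$\mathrm{Ov}_U=\max_\pi\frac{|U|^{-1}\#\{i\in U:\pi(\hat\sigma_i)=\sigma_i\}-1/K}{1-1/K},$$
where $\pi$ ranges over the permutations of the classes. As linear maps of $\mathbb R^{K-1}$, these permutations sum to zero and span all matrices. Hence
$$\mathrm{Ov}_U\asymp\Big|\frac1{|U|}\sum_{i\in U}\sigma_i\hat\sigma_i^T\Big|.\tag{1}$$

### B. Preliminary results

Consider one uniform label $\sigma$ observed through $y=h\sigma+\sqrt h\,z$, with $z$ standard Gaussian. Its posterior mean is
$$f(y)=\frac{\sum_ae_a\exp(e_a\cdot y)}{\sum_a\exp(e_a\cdot y)}.$$
By symmetry, $\mathbb Ef(y)\sigma^T=\mathbb Ef(y)f(y)^T=\psi(h)I$. The function $\psi$ is an increasing bijection from $[0,\infty)$ to $[0,1)$, with $\psi(h)\sim h$ at zero. Set
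$$\Psi(h)=\int_0^h\psi,\qquad \Psi^*(m)=\sup_{h\ge0}\{hm-\Psi(h)\}=\int_0^m\psi^{-1}.$$
By the I-MMSE formula, $\frac{K-1}2\Psi(h)$ is the Kullback–Leibler divergence of $y$ from $\sqrt h\,z$, and $\Psi^*(1)=2\log K/(K-1)$.

The information that a pair carries about $s_{ij}$ is governed by $\epsilon^2\kappa_{ij}$, where $\kappa_{ij}=u_{ij}/(1+u_{ij})^2$. For ranks $xN$ and $yN$, $\kappa_{ij}$ tends to $\kappa(xy)$, where we define
$$\kappa(x)=\frac{x^\beta}{(1+x^\beta)^2},\qquad \mathcal Km(x)=\int_0^\infty\kappa(xy)m(y)\,dy.$$

A *profile* is a function $m\in L^2(0,\infty)$ with values in $[0,1]$. One should think of $m(x)$ as the accuracy reached at rank $xN$. Put
$$\mathcal E(m)=2\int_0^\infty\Psi^*(m(x))\,dx\asymp\|m\|^2,\qquad \Phi_\lambda(m)=\lambda\langle m,\mathcal Km\rangle-\mathcal E(m).$$
With suprema over nonzero profiles, define
$$\frac1{\lambda_{\rm IT}}=\sup_m\frac{\langle m,\mathcal Km\rangle}{\mathcal E(m)},\qquad
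\frac1{\lambda_{\rm alg}^2}=\sup_m\frac{\|\mathcal Km\|^2}{\mathcal E(m)},\qquad
\frac1{\lambda_{\rm KS}}=\|\mathcal K\|.$$

The last constant is the KS bound. It is the point where zero becomes linearly unstable for the state evolution $m\mapsto\psi(\lambda\mathcal Km)$ of message passing. It is also the infimum, over compact ranges of $i/N$ in $(0,\infty)$, of the spectral threshold of [5], [6].

### C. Detectability and efficient recovery

**Theorem 1 (Detectability threshold).** *Let Assumption 1 hold.*

1. *If $\lambda<\lambda_{\rm IT}$, then $\mathbb E\,\mathrm{Ov}_{[BN]}\to0$ for every $B>0$ and every estimator, even one that knows the weights.*
2. *If $\lambda>\lambda_{\rm IT}$, there are $B>0$ and a blind estimator with $\liminf\mathbb E\,\mathrm{Ov}_{[BN]}>0$.*

This estimator takes time exponential in $N$. To do better, consider nodes of rank about $L\ll N$. They are compared through their common neighbours of rank about $N^2/L$, and this comparison is described by $\mathcal K^2$. This operator commutes with dilations, so a profile that sustains itself at one scale can be moved to any other. The condition $\lambda>\lambda_{\rm alg}$ provides such a profile.

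**Theorem 2 (Polynomial-time recovery).** *Let Assumption 1 hold and let $\lambda>\lambda_{\rm alg}$. There are $c>0$ and a blind randomized polynomial-time algorithm such that, whp:*

- *$\mathrm{Ov}_{[N]}\ge c$;*
- *up to one permutation of the classes, every node with $w_i\ge\sqrt n\,(\log n)^{2/(\tau-2)}$ is labelled correctly.*

*The degree of the polynomial depends on $K,\tau,\lambda$.*

**Theorem 3 (Comparison of the thresholds).** *For every $K\ge2$ and $\tau\in(2,3)$,*
$$\lambda_{\rm IT}\le\lambda_{\rm alg}\le\lambda_{\rm KS}=\frac{2\sin(\pi(\tau-1)/2)}{\pi(\tau-1)^2}.$$
*The three values are equal for $K\le4$. For $K\ge3$, with constants depending only on $\tau$,*
$$\frac{\lambda_{\rm IT}}{\lambda_{\rm KS}}\asymp\frac{\log K}K,\qquad \frac{\lambda_{\rm alg}}{\lambda_{\rm KS}}\asymp\sqrt{\frac{\log K}K}.$$

Our last result shows that no better choice of $o(N)$ seed labels would carry the state evolution below $\lambda_{\rm alg}$. It is a statement about that recursion, and not a hardness theorem for general algorithms.

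**Theorem 4 (Small seeds).** *Let $\lambda<\lambda_{\rm alg}$. For a measurable set $U\subset(0,\infty)$, put $m_0=1_U$ and $m_{t+1}=\max\{1_U,\psi(\lambda\mathcal Km_t)\}$. There are $c,C>0$ such that $\sup_t\|m_t\|^2\le C\,\mathrm{Leb}(U)$ whenever $\mathrm{Leb}(U)\le c$.*

## III. PROOFS

### A. Estimating the weights

Fix a small $\rho>0$. Place each node independently in one of $\Pi_0,\dots,\Pi_4$, with probability $\rho$ each, and in $\Pi_5$ otherwise. By the strong law of large numbers, the following holds whp.

**(E)** Uniformly in $l\ge\sqrt{\log n}$, each combination of a label and a part has its expected frequency in $[l]$, up to $o(1)$.

Let $d_0(i)$ be the number of neighbours of $i$ in $\Pi_0$. As in [4], set
$$\tilde q_i=d_0(i)\Big/\Big(\sum_{k\in\Pi_0}d_0(k)\Big)^{1/2}.$$
Centring the adjacency matrix requires a relative bias $o(\epsilon)$, so we also need finer estimates. For $\nu=1,2,3$, let $\Lambda_\nu$ be the set of nodes of $\Pi_\nu$ with no neighbour in $\Pi_0$, and let $d_\nu(i)$ count the neighbours of $i$ in $\Lambda_\nu$. For $\nu=1,2$, put
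$$t_\nu(i)=\frac{d_3(i)}{\sum_{l\in\Lambda_3}(1-A_{il})d_\nu(l)},\qquad \hat u^\nu_{ij}=t_\nu(i)\,d_\nu(j).$$

The nodes of $\Pi_0\cup\Lambda_1\cup\Lambda_2\cup\Lambda_3$ are called *probes*. Let $\mathcal F_1$ be generated by the labels, the partition and the pairs touching $\Pi_0\cup\Lambda_3$. Let $\mathcal F$ be generated by $\mathcal F_1$ and the remaining pairs touching a probe.

**Lemma 1.** *Fix $c,C>0$. On an $\mathcal F_1$-measurable event of probability $1-o(1)$, uniformly over nodes that are not probes,*
$$\tilde q_i=q_i(1+o(1))+O(n^{-1/2}\log^2n).$$
*On the same event, if $q_i\ge c$ and $q_j\le C$, then*
$$\hat u^\nu_{ij}=u_{ij}(1+o(\epsilon))(1+\zeta^\nu_j),\qquad \zeta_j^\nu=\frac{d_\nu(j)}{\mathbb E[d_\nu(j)\mid\mathcal F_1]}-1.$$
*The $o(\epsilon)$ term is $\mathcal F_1$-measurable, and $\mathbb E[d_\nu(j)\mid\mathcal F_1]\asymp w_j$.*

*Proof.* We have $\max w_i=O(n^\beta)$ and $\sum w_i\asymp n$, and the weights above $\log n$ sum to $o(n)$. So whp $\omega_0=\sum_{\Pi_0}q_k\asymp\sqrt n$, and $\sum_{k\in\Pi_0}P_{ik}=q_i\omega_0(1+o(1))$ uniformly in $i$. Chernoff's bound gives the first claim.

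Given the labels and the partition, the nodes $l\in\Pi_\nu$ belong to $\Lambda_\nu$ independently. The probability is $e^{-q_l\omega_0}+o(1)$ and is at most $e^{-cw_l}$. Hence whp all weights in $\Lambda_\nu$ are $O(\log n)$ and, by Chebyshev's inequality,
$$\omega_\nu=\sum_{\Lambda_\nu}q_l\asymp\sqrt n,\qquad \sum_{\Lambda_\nu}q_l\sigma_l=o(\sqrt n).$$
Now $P_{il}=(1-P_{il})q_iq_l(1+\epsilon s_{il})$, and $P_{il}=o(1)$ uniformly for $l\in\Lambda_\nu$. Therefore
$$\sum_{l\in\Lambda_\nu}P_{il}=q_i(1+o(\epsilon))\sum_{l\in\Lambda_\nu}(1-P_{il})q_l.\tag{2}$$
If $q_i\le C$, then $P_{il}=O(n^{-1/2}\log n)=o(\epsilon)$, and (2) equals $q_i\omega_\nu(1+o(\epsilon))$.

Condition also on the pairs touching $\Pi_0$. By (2), the means of the numerator and denominator of $t_\nu(i)$ have ratio $q_i(1+o(\epsilon))/\omega_\nu$. When $q_i\ge c$, both means are at least $c\sqrt n$. Bernstein's inequality bounds their relative fluctuations by $O(n^{-1/4}\log n)=o(\epsilon)$, uniformly in $i$. For the denominator, apply it first to the $d_\nu(l)$, which are $O(\log n)$ whp, and then to the $A_{il}$. Multiplying by $d_\nu(j)$ proves the second claim. ∎

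Given $\mathcal F_1$, the $\zeta_j^\nu$ are independent and centred. For $w_j\ge n^c$ they satisfy $\|\zeta_j^\nu\|_p\le C_pw_j^{-1/2}$ for every $p$, and whp $|\zeta_j^\nu|\le w_j^{-1/2}\log n$ for all such $j$. In particular,
$$\hat u^1_{ij}=u_{ij}(1+o(\epsilon))\quad\text{when }q_i\asymp q_j\asymp1.\tag{3}$$

Define the scores
$$Z^\nu_{ij}=\epsilon\,\frac{A_{ij}-(1-A_{ij})\hat u^\nu_{ij}}{1+\tilde q_i\tilde q_j}.$$
For $q_i\ge c$, $q_j\le C$ and $w_j\ge n^c$, Lemma 1 gives whp $|Z^\nu_{ij}|\le2\epsilon$ and
$$\begin{aligned}\bar Z^\nu_{ij}:=\mathbb E[Z^\nu_{ij}\mid\mathcal F]&=\epsilon^2\kappa_{ij}(s_{ij}+o(1))-\epsilon\kappa_{ij}(1+o(1))\zeta^\nu_j,\\ \mathrm{Var}(Z^\nu_{ij}\mid\mathcal F)&=\epsilon^2\kappa_{ij}(1+o(1)).\end{aligned}\tag{4}$$
The $o(1)$ terms in the first line are $\mathcal F_1$-measurable.

### B. Proof of Theorem 1

We use two published results.

**Free energy** [15, Theorem 1.1, Lemmas 2.2 and 2.3]. Let $X_1,\dots,X_M$ be i.i.d. bounded vectors of fixed dimension, $\mathsf A$ a fixed matrix, and $h\succeq0$. Observe all the vectors $\sqrt{2/M}\,\mathsf A(X_i\otimes X_k)$ and $\sqrt{2h}\,X_i$ in independent standard Gaussian noise. The divergence of these observations from pure noise, divided by $M$, is convex in $h$, and its gradient is nondecreasing for the order $\preceq$. It converges to
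$$\mathsf f(h)=\sup_{Q\succeq0}\big\{h\cdot Q+(\mathsf A^T\mathsf A)\cdot(Q\otimes Q)-\phi^*(Q)\big\}.\tag{5}$$
Here $\phi(h)$ is the normalized divergence for $\mathsf A=0$, and $\phi^*(Q)=\sup_{h\succeq0}\{h\cdot Q-\phi(h)\}$.

**Information percolation** [16]. Let $Y=(Y_e)$ be conditionally independent observations of pairs $e$, each depending only on whether the two labels agree. Let $\eta_e$ be the Kullback–Leibler contraction coefficient of the channel of $Y_e$. It is at most the squared Hellinger distance between the two conditional laws. Then
$$I(\sigma_i,\sigma_k;Y)\le\log K\cdot\mathbb P(i\leftrightarrow k),\tag{6}$$
where each $e$ is open independently with probability $\eta_e$.

For a finite family $Y$, let $\mathcal D(Y)$ be the divergence of its law from the product of its marginals. In any ordering,
$$\mathcal D(Y)=\sum_lI(Y_l;Y_1,\dots,Y_{l-1}).\tag{7}$$

Fix $W=[x_-,x_+]\subset(0,\infty)$. Let $V_W=\{i:i/N\in W\}$, and let $A_W$ be the induced graph. Set
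$$p_{ik}=\frac{u_{ik}}{1+u_{ik}},\qquad Z_{ik}=\epsilon(A_{ik}-p_{ik}),\qquad F_{ik}=\epsilon^2\kappa_{ik}.$$
For a labelling $\sigma'$ of $V_W$, with $s'_{ik}=\sigma_i'\cdot\sigma_k'$, define
$$H(\sigma')=\sum_{i<k}\big(Z_{ik}s'_{ik}-\tfrac12F_{ik}s_{ik}'^2\big),\qquad \mathcal Z=K^{-|V_W|}\sum_{\sigma'}e^{H(\sigma')}.$$

**Lemma 2.** *Both $\mathcal D(A_W)/N$ and $\mathbb E\log\mathcal Z/N$ converge to $\frac{K-1}4\sup\Phi_\lambda(m)$, the supremum being over profiles supported in $W$.*

*Proof. Reduction to Gaussian noise.* Given $\sigma$, the $Z_{ik}$ are independent and bounded by $\epsilon$. They have mean $F_{ik}s_{ik}+O(\epsilon^3)$ and variance $F_{ik}+O(\epsilon^3)$. In particular, $\|Z\|=O(1)$ in mean and whp.

The log-likelihood ratio of $\sigma'$ against independent Bernoulli$(p_{ik})$ edges is
$$\sum_{i<k}\big[A_{ik}\log(1+\epsilon s'_{ik})-\log(1+\epsilon p_{ik}s'_{ik})\big]=H(\sigma')-\frac\epsilon2\sum_{i<k}Z_{ik}s_{ik}'^2+O(\sqrt N).$$
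Since $s'^2=(K-2)s'+K-1$, the middle term is $O(\sqrt N\|Z\|)$ uniformly in $\sigma'$. Also $\mathbb EA_{ik}=p_{ik}+O(\epsilon^2)$. Thus $\mathcal D(A_W)=\mathbb E\log\mathcal Z+O(\sqrt N)$.

The first three derivatives of $\log\mathcal Z$ in each $Z_{ik}$ are bounded. As in [5], Lindeberg's method replaces the $Z_{ik}$ by $\mathcal N(F_{ik}s_{ik},F_{ik})$ variables at a cost $O(N^2\epsilon^3)=O(\sqrt N)$. The resulting free energy is nondecreasing and uniformly Lipschitz in each $F_{ik}$, by the I-MMSE formula. We may therefore cut $W$ into intervals of equal length $\ell$, indexed by $a,b$, take $F_{ik}=\lambda\bar\kappa_{ab}/N$ constant on blocks, and let $\ell\to0$ at the end.

*Reduction to scalar profiles.* Let $X_i$ list the label of the $i$th node of each block, so that $M\sim\ell N$. Observe each ordered pair of nodes at signal-to-noise ratio $F_{ik}/2$; the diagonal contributes $O(1)$. Then (5) applies, with quadratic term
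$$\frac{\lambda\ell}4\sum_{a,b}\bar\kappa_{ab}\,Q_{aa}\cdot Q_{bb}.$$
The supremum is attained, since $\phi^*$ is lower semicontinuous with bounded domain.

Choose $s>0$ at which $s\mapsto\mathsf f(sI)$ is differentiable. Let $Q,Q'$ be maximizers at $h=sI$, so that the derivative is $\operatorname{tr}Q'$. For $0\preceq E\preceq I$ and $t>0$, monotonicity of the gradient gives
$$\mathsf f((s+t)I)+\mathsf f(sI)\ge\mathsf f(sI+tE)+\mathsf f(sI+t(I-E))\ge2\mathsf f(sI)+tE\cdot Q+t(I-E)\cdot Q'.$$
Letting $t\to0$ yields $E\cdot(Q-Q')\le0$. Exchanging $Q$ and $Q'$ shows that $Q=Q'$. The unique maximizer is invariant under permutations of the classes, so $Q_{aa}=m_aI$ by Schur's lemma.

Testing with $h=\operatorname{diag}(h_aI/2)$ gives $\phi^*(Q)\ge\frac{K-1}2\sum_a\Psi^*(m_a)$. By convexity of $\phi$, equality holds at $Q=\nabla\phi(h)=\operatorname{diag}(\psi(h_a)I)$. Letting $s\to0$, we obtain
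$$\ell\,\mathsf f(0)=\frac{K-1}4\sup_{0\le m_a\le1}\Big\{\lambda\ell^2\sum_{a,b}\bar\kappa_{ab}m_am_b-2\ell\sum_a\Psi^*(m_a)\Big\}.$$
By Jensen's inequality, restricting to step profiles loses nothing for a step kernel. Letting $\ell\to0$ finishes the proof. ∎

*Proof of part 1.* Fix $\lambda<\lambda'<\lambda_{\rm IT}$ and a compact interval $U\subset(0,\infty)$. Choose $\gamma>0$ with $\gamma<(\lambda'-\lambda)\kappa(xy)$ on $U^2$. For pairs in $V_U$, add conditionally independent signs $\chi_{ik}$ of mean $\sqrt{\gamma/N}\,s_{ik}$.

In the first step of the proof of Lemma 2, these signs add $\sqrt{\gamma/N}\,\chi_{ik}$ to $Z_{ik}$ and $\gamma/N$ to $F_{ik}$. Monotonicity in $F$ and the inequality $\Phi_{\lambda'}\le0$ therefore give
$$\mathcal D(A_W,\chi)=o(N)\quad\text{for every }W\supset U.\tag{8}$$

We now bound the contribution of the other pairs. The Hellinger bound gives $\eta_{ik}\le C_1q_iq_k/N$ for all pairs, the added signs included. Since $2\beta>1$, we can choose $B_0$ with $C_1\sum_{j>B_0N}q_j^2\le N/2$. Since $\beta<1$, we have $\sum_{j\le B_0N}q_j\le CN$.

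Summing a geometric series over paths, the expected number of open paths from $i>B_0N$ to a first node of $[B_0N]$ is at most $Cq_i$. Similarly, the expected number from $i$ to $k$ avoiding $[B_0N]$ is at most $Cq_iq_k/N$. A path from $i$ to $k$ meeting $[B_0N]$ contains edge-disjoint paths from $i$ and from $k$ to that set. Hence
$$\mathbb P(i\leftrightarrow k)\le C\min(1,q_i)\min(1,q_k).$$
For $e=\{i,k\}$, contraction and (6) bound the information between $A_e$ and all other observations by $C\eta_e\mathbb P(i\leftrightarrow k)$. Summing over the pairs not contained in $V_W$, (7) gives
$$\mathcal D(A,\chi)\le\mathcal D(A_W,\chi)+CN\big(x_-^{1-\beta}+x_+^{1-2\beta}\big),$$
with $C$ independent of $W$. Together with (8), this shows that $\mathcal D(A,\chi)=o(N)$.

On the other hand, (7) and Pinsker's inequality give
$$\mathcal D(A,\chi)\ge\sum_{i<k\in V_U}I(\chi_{ik};A)\ge\frac\gamma{2N}\sum_{i<k\in V_U}\mathbb E\big(\mathbb E[s_{ik}\mid A]^2\big).$$
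Since $U$ is arbitrary, $\sum_{i,k\le BN}\mathbb E\big|\mathbb E[s_{ik}\mid A]\big|=o(N^2)$. For any estimator,
$$\mathbb E\Big|\sum_{i\le BN}\sigma_i\hat\sigma_i^T\Big|^2=\sum_{i,k\le BN}\mathbb E\big(\mathbb E[s_{ik}\mid A]\,\hat\sigma_i\cdot\hat\sigma_k\big)=o(N^2).$$
We conclude by (1). ∎

*Proof of part 2.* Truncating a profile with $\Phi_\lambda>0$, choose $W$ for which the limit in Lemma 2 is $4c_0>0$.

Generate the edges from independent uniform variables. Changing one of these changes $\log\mathcal Z$ by $O(\epsilon)$. Changing one label flips $O(\sqrt N)$ edges in mean square, and so changes $\log\mathcal Z$ by $O(1)$ in mean square. By the Efron–Stein inequality, $\mathrm{Var}\log\mathcal Z=O(N)$. Thus $\mathcal Z\ge e^{3c_0N}$ whp.

Call $\sigma'$ *bad* if $\sum_{i<k}F_{ik}s_{ik}s'_{ik}\le c_0N$. We have
$$\mathbb E[e^{H(\sigma')}\mid\sigma]=\exp\Big(\sum_{i<k}F_{ik}s_{ik}s'_{ik}+O(\sqrt N)\Big).$$
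By Markov's inequality, bad labellings contribute at most $e^{2c_0N}$ to $\mathcal Z$ whp. A sample from the Gibbs measure of any $\hat H$ with $\sup|\hat H-H|\le c_0N/3$ is therefore whp not bad.

Define $\hat H$ like $H$, using $\hat u^1_{ik}$ and the nodes of $\Pi_5$ with $\tilde q_i^{-1/\beta}\in W$. Regard both functions as defined on the union of the two node sets. These sets differ by at most $C\rho N$ nodes. By (3) and the bound $\|Z\|\le C$ on a slightly larger interval,
$$\sup|\hat H-H|\le C\sqrt\rho\,N+o(N).$$
This suffices for small $\rho$.

Finally, $s_{ik}s'_{ik}=(\sigma_i\sigma_i'^T)\cdot(\sigma_k\sigma_k'^T)$. Approximate the kernel by a step function on a fixed fine partition of $W$. If $\sigma'$ is not bad, some interval $W'$ of the partition has $|\sum_{i\in V_{W'}}\sigma_i\sigma_i'^T|\ge c_1N$, with $c_1$ independent of $\rho$.

The estimator chooses an interval at random, keeps the sample on the nodes estimated to lie in it, and labels all other nodes at random. For small $\rho$, (1) proves the claim with $B=x_+$. ∎

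### C. Proof of Theorem 2

*1) The wave.* The operator $\mathcal G=\lambda^2\mathcal K^2$ is positive semidefinite, with continuous positive kernel
$$G(x,x')=\lambda^2\int_0^\infty\kappa(xy)\kappa(x'y)\,dy.$$
This kernel is homogeneous of degree $-1$. For $r\ge1$ we have $\kappa(rx)\ge r^{-\beta}\kappa(x)$, whence
$$G(rx,x')\ge r^{-\beta}G(x,x'),\qquad G(x/r,x')\ge r^{1-\beta}G(x,x').\tag{9}$$

**Lemma 3.** *If $\lambda>\lambda_{\rm alg}$, there are a compact interval $W\subset(0,\infty)$, $r>1$ and $c_*>0$ such that the profiles*
$$m_0=1_W,\qquad m_{t+1}=1_{r^{t+1}W}\,\psi(\mathcal Gm_t)$$
*satisfy $m_t\ge c_*$ on $r^tW$ for every $t$.*

*Proof.* Choose $r>1$ and a profile $m$, supported in a compact interval $W$, with
$$\Xi(m):=r^{-\beta}\langle m,\mathcal Gm\rangle-\mathcal E(m)>0.$$
The map $\mathcal Tm=1_W\psi(r^{-\beta}\mathcal Gm)$ preserves order. Its value maximizes $m'\mapsto2r^{-\beta}\langle m',\mathcal Gm\rangle-\mathcal E(m')$ among profiles on $W$. Since $\mathcal G\succeq0$, it follows that $\mathcal T$ never decreases $\Xi$.

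The sequence $\mathcal T^k1_W$ decreases to a fixed point $m_*$ and dominates $\mathcal T^km$. Hence $\langle m_*,\mathcal Gm_*\rangle\ge\Xi(m)>0$. The fixed point equation then gives $m_*\ge c_*>0$ on $W$.

Suppose that $m_t(r^t\cdot)\ge m_*$, as is true for $t=0$. By homogeneity and (9),
$$\mathcal Gm_t(r^{t+1}x)\ge\mathcal Gm_*(rx)\ge r^{-\beta}\mathcal Gm_*(x).$$
Thus $m_{t+1}(r^{t+1}\cdot)\ge m_*$. ∎

*2) The recursion.* We shall choose a large integer $T$, then $R$ large and $\rho$ small, and finally $\delta$ small. These choices depend only on $K,\tau,\lambda$. Put
$$W_t=r^tW\quad(0\le t\le T),\qquad W_{T+1}=2W,$$
and let $X$ be the smallest interval containing these sets. The first $T$ steps move the wave forward. The last step returns to larger nodes, where the signal is strong enough to remove the accumulated errors.

There is one *stage* for each scale $L=2^p\log n\le\delta N$, $p\ge0$. In that stage, set $x_i=N\tilde q_i^{-1/\beta}/L$ and
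$$V_t=\{i\in\Pi_5:x_i\in W_t\},\qquad J=\{j\in\Pi_5:L\tilde q_j^{-1/\beta}/N\in[1/R,R]\},\qquad Y_{ik}=\sum_{j\in J}Z^1_{ij}Z^2_{kj}.$$
The nodes of $\bigcup_tV_t$ are the *hubs* of the stage. By Lemma 1 they satisfy $x_i\sim i/L$. There are at most $CL$ of them, and $|J|\le CN^2/L$.

For small $\delta$, all hubs have $\tilde q>2$ and all nodes of $J$ have $\tilde q<1$. The *row* of a hub is the family of its pairs with the nodes of $\Pi_5$ having $\tilde q<1$. Given $\mathcal F$, the rows are independent.

The set $V_{T+1}$ is the set $V_0$ of the next stage, and we identify these two levels. At the very first level, set $\xi^S_{0,i}$ equal to a guessed label, for every set $S$. For $i\in V_{t+1}\setminus S$, define
$$\xi^S_{t+1,i}=f\Big(\sum_{k\in V_t\setminus(S\cup\{i\})}Y_{ik}\,\xi_{t,k}^{S\cup\{i\}}\Big),\qquad \xi_{t,i}=\xi_{t,i}^\emptyset.\tag{10}$$
The message $\xi^S$ does not depend on the rows of $S$.

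All occurrences of a given node lie within $D$ consecutive levels, for a constant $D$. When (10) is unfolded, only the last $D$ nodes added to $S$ can therefore matter. Dynamic programming computes all $\xi_{t,i}$ in time $n^{O(D)}$.

There are $K^{O(\log n)}=n^{O(1)}$ initial guesses, and we run all of them. In steps 3 and 4 we analyse the correct guess.

*3) One step of the recursion.* Write $G_{ik}=G(x_i,x_k)$.

**Lemma 4.** *Given $T$ and $\eta>0$, take $R$ large, $\rho$ small and then $\delta$ small. Whp, $\mathcal F$ has the following property for every stage and every hub $i$.*

*Let $b$ and $\Gamma$ be the mean and covariance of $(Y_{ik})_{k\ne i}$, indexed by the hubs of the stage, given $\mathcal F$ and all rows except that of $i$. With probability at least $1-Ce^{-L}$ given $\mathcal F$,*
$$\big|b-(G_{ik}s_{ik}/L)_k\big|\le\eta/\sqrt L,\qquad \big\|\Gamma-\operatorname{diag}(G_{ik}/L)\big\|\le\eta/L.$$

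*Proof.* For $j\in J$ we have $w_j\ge c\sqrt n(L/N)^\beta\ge cLn^{(\tau-2)/2}$. Hence $\|\zeta_j^\nu\|_p\le C_p\zeta$, with $\zeta=L^{-1/2}n^{-(\tau-2)/4}$. By (4), whp
$$|\bar Z^\nu_{ij}|\le C\sqrt{\delta/(NL)}.\tag{11}$$

Given $\mathcal F_1$, the terms of $L\sum_j\bar Z^1_{ij}\bar Z^2_{kj}$ are independent. Since $\zeta_j^1$ and $\zeta_j^2$ are independent and centred, this sum has mean
$$L\epsilon^4\sum_j\kappa_{ij}\kappa_{kj}(s_{ij}s_{kj}+o(1)).$$
By the Marcinkiewicz–Zygmund inequality, its fluctuation has $p$-norm at most
$$C_pL\sqrt{|J|}\,(\epsilon^3\zeta+\epsilon^2\zeta^2)\le C_pn^{-(\tau-2)/4}.$$
Taking $p$ large makes it $o(1)$ for all $i,k$ and all stages simultaneously.

Now use $s_{ij}s_{kj}=\sigma_i^T\sigma_j\sigma_j^T\sigma_k$, property (E) and $\mathbb E\sigma\sigma^T=I$. With variances taken given $\mathcal F$, we obtain
$$L\sum_j\bar Z^1_{ij}\bar Z^2_{kj}=G'_{ik}s_{ik}+o(1),\qquad L\sum_j\mathrm{Var}Z^1_{ij}\,\mathrm{Var}Z^2_{kj}=G'_{ik}+o(1),\tag{12}$$
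where $G'_{ik}=(1-5\rho)\lambda^2\int_{1/R}^R\kappa(x_iy)\kappa(x_ky)\,dy$. The choice of $R$ and $\rho$ makes $G'$ uniformly as close to $G$ as we wish.

Condition on $\mathcal F$ and fix a unit vector $v$. The variables $g_j=\sum_{k\ne i}v_kZ^2_{kj}$ are independent. Their fluctuations are sub-Gaussian with variance proxy $C/N$, and their means are $O(\sqrt{\delta/N})$ by (11). We have
$$v\cdot b=\sum_j\bar Z^1_{ij}g_j,\qquad v^T\Gamma v=\sum_j\mathrm{Var}(Z^1_{ij})\,g_j^2.$$
The expectations are given by (12), with an additional $O(\delta/L)$ in the second.

The first sum has variance proxy $C\delta/L^2$. The second has $|J|$ independent terms of subexponential norm $C/N^2$. So deviations of $\eta/(4\sqrt L)$ and $\eta/(4L)$ respectively have probability at most $2\exp(-c\eta^2L/\delta)$, with $c$ independent of $\delta$. For small $\delta$, a union bound over a $1/4$-net of size $9^{CL}$ concludes. ∎

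Define the state of level $t$ to be the pair of matrices
$$\mathsf M_t(x)=\frac1L\sum_{k\in V_t}G(x,x_k)\big(\xi_{t,k}\sigma_k^T,\ \xi_{t,k}\xi_{t,k}^T\big).$$
For a pair $(\mu,\Sigma)$ with $\Sigma\succeq0$, put $y=\mu\sigma+\Sigma^{1/2}z$ and
$$\Theta(\mu,\Sigma)=\mathbb E\big(f(y)\sigma^T,\ f(y)f(y)^T\big).$$
The derivatives of $f$ are bounded. By Gaussian interpolation, $\Theta$ is Lipschitz with a constant depending only on $K$. The same holds conditionally on $\sigma$.

**Lemma 5.** *Given $T$ and $\eta'>0$, take $R$ large, $\rho$ small and then $\delta$ small. Whp, for every stage, every $t\le T$ and every $x\in X\cup2X$,*
$$\Big|\mathsf M_{t+1}(x)-\int_{W_{t+1}}G(x,x')\,\Theta(\mathsf M_t(x'))\,dx'\Big|\le\eta'.$$

*Proof.* Condition on an $\mathcal F$ as in Lemma 4, with $\eta\le1$. Let $\mathbb E_i$ integrate over row $i$. On the event of that lemma, any vectors $v_k$ not depending on row $i$ satisfy
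$$\mathbb E_i\Big|\sum_{k\ne i}Y_{ik}v_k\Big|^2\le\frac CL\sum_k|v_k|^2.\tag{13}$$

*Removing one node.* Fix a hub $l$ of the current stage. At each level, let $\Delta$ be the supremum of $\mathbb E|\xi_i^{S\cup\{l\}}-\xi_i^S|^2$ over $S$ and $i\notin S\cup\{l\}$.

In (10), removing $l$ changes the incoming messages and deletes at most one term. The function $f$ is Lipschitz and bounded, so (13) gives
$$\Delta_{\rm next}\le C\Delta+C/L+Ce^{-L}.$$
Moreover $\Delta=0$ up to the first occurrence of $l$, which is a bounded number of levels earlier. Thus throughout the current stage
$$\Delta\le C/L.\tag{14}$$

*Averaging over nodes.* For $i\in V_{t+1}$, let $\varphi_i=(\xi_{t+1,i}\sigma_i^T,\ \xi_{t+1,i}\xi_{t+1,i}^T)$ and $\tilde\varphi_i=\varphi_i-\mathbb E_i\varphi_i$.

Let $l\ne i$ be in $V_{t+1}$. By (14), replacing $\xi_{t+1,i}$ by $\xi^{\{l\}}_{t+1,i}$ changes $\tilde\varphi_i$ by $O(L^{-1/2})$ in mean square norm. The new variable does not depend on row $l$, so it is orthogonal to $\tilde\varphi_l$. Hence
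$$\mathbb E\Big|\frac1L\sum_{i\in V_{t+1}}G(x,x_i)\tilde\varphi_i\Big|^2\le CL^{-1/2}.\tag{15}$$

*Gaussian approximation.* Given the other rows, the argument of $f$ in $\xi_{t+1,i}$ is
$$\sum_{j\in J}Z^1_{ij}\sum_{k\in V_t\setminus\{i\}}Z^2_{kj}\,\xi^{\{i\}}_{t,k}.$$
Its terms are independent and bounded by $CL\epsilon^2\le C\delta$.

Write $\mathsf M_t(x_i)=(\mu,\Sigma)$. By Lemma 4 and (14), the mean and covariance of this sum are $\mu\sigma_i$ and $\Sigma$, up to $C\eta$ and a random error of expectation $O(L^{-1/2})$, outside an event of probability $Ce^{-L}$. By Lindeberg's method, $\mathbb E_i\varphi_i$ equals the corresponding Gaussian expectation up to $C(\eta+\delta)$ and a random error of expectation $O(L^{-1/2})$. Here $C$ depends on $T$, but not on $R,\rho,\delta$.

The functions $\mathsf M_t$ belong to a fixed equicontinuous family. By (E), the sum of these Gaussian expectations against $G(x,x_i)/L$ is the integral in the statement, up to $C\rho+o(1)$.

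Take $\eta,\rho,\delta$ small, and apply (15) and Markov's inequality on a finite net of values of $x$. The failure probability in one stage is $O(L^{-1/2})$. Its sum over the stages is $O((\log n)^{-1/2})$. ∎

*4) Errors do not accumulate.* Put $\mathsf I=(I,I)$ and $g_t=\mathcal G1_{W_t}$. For $t\le T$, put $h_t=\mathcal Gm_t$, with $m_t$ from Lemma 3. That lemma, homogeneity and (9) give
$$h_t\ge c_*g_t,\qquad g_t\le C\ \text{ on }W_{t+1}\ (t<T),\qquad h_T\ge c\,r^{(1-\beta)T}\ \text{ on }2W.$$
All constants in this step are independent of $T$.

There is $\eta_0>0$ such that
$$|\mathsf M-h\mathsf I|\le\eta_0h\quad\Longrightarrow\quad|\Theta(\mathsf M)-\mathsf I|\le Ce^{-ch}.\tag{16}$$
Indeed, given $\sigma=e_a$, each $(e_a-e_b)\cdot y$ with $b\ne a$ is then Gaussian with mean at least $Kh/2$ and variance at most $Ch$. For $h=h_T(x)$ and $x\in2W$, the bound in (16) is at most
$$\theta:=C\exp\big(-c\,r^{(1-\beta)T}\big).$$

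Apply Lemma 5 with $\eta'=\theta\min_{t\le T+1}\min_{X\cup2X}g_t$, and set
$$\mathsf e_t=\sup_{x\in X}\frac{|\mathsf M_t(x)-h_t(x)\mathsf I|}{g_t(x)}.$$
Since $\Theta(h\mathsf I)=\psi(h)\mathsf I$ and $\Theta$ is Lipschitz, we have $\mathsf e_{t+1}\le C_0\mathsf e_t+\theta$ for $t<T$, with some $C_0\ge1$. As $\theta$ is doubly exponentially small in $T$, all large $T$ satisfy
$$C_0^T(T+2)\theta\le\eta_0c_*.$$

Suppose that a stage starts with $\mathsf e_0\le2\theta$. Then $\mathsf e_T\le\eta_0c_*$, so (16) applies on $2W$, and Lemma 5 gives
$$|\mathsf M_{T+1}(x)-g_{T+1}(x)\mathsf I|\le2\theta\,g_{T+1}(x),\qquad x\in2X.\tag{17}$$
By homogeneity, the initial state of the next stage is $x\mapsto\mathsf M_{T+1}(2x)$, and $g_{T+1}(2x)=g_0(x)=h_0(x)$. So the next stage also starts with $\mathsf e_0\le2\theta$. For the correct guess, the first stage does so by (E), once $\rho$ is small compared with $\theta$. Thus (17) holds at every stage.

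Let $V_*$ be the last set of the last stage. Then $V_*\subset[N]$ and $|V_*|\asymp N$. Round each $\xi_k$, $k\in V_*$, to the nearest $e_a$. The quantity $K-1-\xi_k\cdot\sigma_k$ is nonnegative, and it is at least $K/2$ when the rounding is wrong. Taking the trace of the first component of (17) at a point of $2W$ shows that the fraction of errors is at most $C\theta$.

*5) Choosing among the guesses.* The pairs inside $V_*$ have not been used. Among the rounded outputs, select the one maximizing
$$\sum_{i<k\in V_*}\hat s_{ik}\,\frac{(1+\tilde q_i\tilde q_k)^2}{\epsilon^2\,\tilde q_i\tilde q_k}\,Z^1_{ik},\qquad \hat s_{ik}=\hat\sigma_i\cdot\hat\sigma_k,$$
where each pair is oriented arbitrarily. The coefficients of the $\hat s_{ik}$ are conditionally independent and bounded by $C\sqrt N$. By (3) and (4), their means are $s_{ik}+o(1)$. Hoeffding's inequality shows that whp every candidate has score $\sum s_{ik}\hat s_{ik}+o(N^2)$.

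The quantity $s_{ik}(s_{ik}-\hat s_{ik})$ is zero if $\hat s_{ik}=s_{ik}$, and lies in $[K,K^2]$ otherwise. So the selected candidate misjudges at most a fraction $C\theta$ of the pairs. Since the true classes are asymptotically balanced, it agrees with $\sigma$ outside a fraction $C\theta$ of $V_*$, after a permutation which we take to be the identity. This $C$ is independent of $T$.

Label the other nodes at random. For large $T$, this gives $\mathrm{Ov}_{[N]}\ge c$ whp. The next step changes only $o(N)$ labels.

*6) Exact labels for the largest nodes.* Let $i$ be a node that is not a probe, with $\tilde q_i\ge\frac12(\log n)^{2/(\tau-2)}$. Set
$$J_i=\{j\in\Pi_4:\tilde q_i\tilde q_j\in[1,2]\},\qquad y_i=\sum_{j\in J_i}Z^1_{ij}\sum_{k\in V_*}Z^2_{kj}\hat\sigma_k.$$
Give $i$ the label maximizing $e_a\cdot y_i$. Here $|J_i|\asymp Nq_i^{\tau-1}$, $q_j\asymp1/q_i$, $w_j\ge cn^{1-\beta}$ and $\kappa_{kj}\sim q_kq_j$.

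Condition on $\mathcal F_1$ and on the selected labelling of $V_*$. That labelling used no pair touching $\Pi_4$ beyond those in $\mathcal F_1$. So the terms indexed by $j$ are independent, and so are the two factors of each term. By (4) and (E),
$$\mathbb Ey_i=H_i\big(\sigma_i+O(\theta)+o(1)\big),\qquad H_i=\epsilon^4\sum_{k\in V_*}q_k\sum_{j\in J_i}\kappa_{ij}q_j\asymp q_i^{\tau-2}.$$
The constant in $O(\theta)$ is independent of $T$, because the ratios of the weights in $V_*$ are bounded in terms of $W$ alone.

The inner sum in $y_i$ has second moment at most
$$CN\epsilon^2q_j+C(N\epsilon q_j)^2(\epsilon^2+1/w_j)\le Cq_j.$$
Hence $y_i$ has variance at most $CH_i$. Its terms are bounded by a constant once the $\zeta_j^\nu$ are truncated at 1. This truncation changes probabilities and moments by at most $\exp(-n^c)$.

For large $T$, Bernstein's inequality bounds the error probability by $Ce^{-cH_i}+e^{-n^c}\le Ce^{-c\log^2n}$. A union bound over $i$ applies.

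The only large nodes left out lie in $\Pi_0$. Run the whole procedure again with $\Pi_0$ and $\Pi_1$ exchanged, and align the two outputs on their sets $V_*$, which differ by $o(N)$ nodes. This proves Theorem 2. ∎

### D. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The isometry $m\mapsto e^{t/2}m(e^t)$ turns $\mathcal K$ into a reflection followed by convolution with the positive function $e^{t/2}\kappa(e^t)$. Therefore
$$\|\mathcal K\|=\int_0^\infty\frac{\kappa(x)}{\sqrt x}\,dx=(\tau-1)\int_0^\infty\frac{u^{(\tau-1)/2}}{(1+u)^2}\,du=\frac{\pi(\tau-1)^2}{2\sin(\pi(\tau-1)/2)}.$$
This norm is approached on bounded nonnegative functions, and $\mathcal E(tm)\sim t^2\|m\|^2$ as $t\to0$. Hence $\lambda_{\rm alg}\le\lambda_{\rm KS}$. Theorems 1 and 2 imply $\lambda_{\rm IT}\le\lambda_{\rm alg}$.

For $K\le4$ we have $\psi(h)\le h$. For $K=2$, this follows from $\psi(h)=\mathbb E\tanh^2y\le\mathbb E\,y\tanh y=h$. For $K=3,4$ it is trivial when $h>1$. For $0<h\le1$ it is the inequality $g_K(s)<s$ on $(0,\frac{K-1}K]$, where $g_K(s)=\frac{K-1}K\psi(\frac{Ks}{K-1})$. This is proved with rigorous numerical integration in [18, Lemma 4.7] and [19, Lemma 5.6]. Consequently $\mathcal E(m)\ge\|m\|^2$, and $\lambda_{\rm IT}\ge\lambda_{\rm KS}$.

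For $K\ge3$, bound the divergence by $\log(1+\chi^2)$ and apply the Kearns–Saul inequality [20] to a Bernoulli$(1/K)$ variable. With $\sigma,\sigma'$ independent,
$$\frac{K-1}2\Psi(h)\le\log\mathbb Ee^{h\sigma\cdot\sigma'}\le\frac{K(K-2)h^2}{4\log(K-1)}.$$
Hence $\mathcal E(m)\ge\frac{\log(K-1)}K\|m\|^2$, which gives both lower bounds. For the upper bounds, take $m=1_{(0,1]}$, for which $\mathcal E(m)=4\log K/(K-1)$. ∎

*Proof of Theorem 4.* We first show that, for some $r_0,c>0$,
$$\Phi_\lambda(m)\le-c\|m\|^2\quad\text{whenever }\|m\|\le r_0.\tag{18}$$
Fix $\lambda<\lambda_1<\lambda_{\rm alg}$ and $\eta>0$. Choose $\ell$ such that the kernel $\kappa(xy)1\{|\log xy|\ge\ell\}$ has operator norm at most $\eta$.

One of the shells $p\ell\le|\log x|<(p+1)\ell$, with $1\le p\le\lceil\eta^{-2}\rceil$, carries at most $\eta^2\|m\|^2$ of the squared norm. Removing it splits $m$ into a left part $m^-$, a middle part $m^0$ and a right part $m^+$. By the choice of $\ell$,
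$$\langle m,\mathcal Km\rangle\le\langle m^0,\mathcal Km^0\rangle+2\langle m^+,\mathcal Km^-\rangle+C\eta\|m\|^2.$$

By the Cauchy–Schwarz inequality, $\mathcal Km(x)\le\|\kappa\|\,\|m\|/\sqrt x$. On the supports of $m^0$ and $m^+$, this is uniformly small when $r_0$ is small in terms of $\eta$. For small $h$ we have $2\Psi(\lambda_1h)\le\lambda_{\rm alg}^2h^2$. So for $(g,g')=(m^0,m^0)$ or $(m^+,m^-)$, Fenchel's inequality gives
$$2\lambda_1\langle g,\mathcal Kg'\rangle\le\mathcal E(g)+\lambda_{\rm alg}^2\|\mathcal Kg'\|^2\le\mathcal E(g)+\mathcal E(g').$$
Thus $\lambda_1\langle m,\mathcal Km\rangle\le\mathcal E(m)+C\eta\|m\|^2$. Since $\mathcal E(m)\asymp\|m\|^2$, a small $\eta$ proves (18).

The sequence $m_t$ is nondecreasing. For $m$ on the segment from $m_t$ to $m_{t+1}$, positivity of the kernel gives
$$\Phi_\lambda(m)-\Phi_\lambda(m_t)\ge2\int_0^\infty\int_{m_t(x)}^{m(x)}\big(\lambda\mathcal Km_t(x)-\psi^{-1}(v)\big)\,dv\,dx\ge0.$$
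So $\Phi_\lambda\ge-\mathcal E(1_U)=-C\,\mathrm{Leb}(U)$ along the whole polygonal path. If $\mathrm{Leb}(U)$ is small, (18) prevents this path from reaching the norm $r_0$. Applying (18) once more gives $\|m_t\|^2\le C\,\mathrm{Leb}(U)$. ∎

## IV. CONCLUSION

In the symmetric logistic DCSBM with $2<\tau<3$, the core becomes classifiable at a contrast of order $n^{-(3-\tau)/4}$. The sharp constant is that of a dense inference problem, although the network is sparse. The range of degrees also changes what can be computed: the threshold is reached in polynomial time for $K\le4$, and the KS bound is crossed in polynomial time for large fixed $K$.

For large $K$, a gap remains between $\lambda_{\rm IT}$ and $\lambda_{\rm alg}$. Theorem 4 suggests that $\lambda_{\rm alg}$ is the computational threshold, but we have not proved this. Our algorithm is also designed for analysis, and its running time has a large exponent. It would be useful to know whether ordinary belief propagation, started at the largest nodes, produces the same wave.
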